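\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof that responding to a spatially uncertain alarm signal is APX--hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When an alarm reveals that an attack has begun but not where, a patroller must randomize over routes that reach the possible targets in time. Basilico, De Nittis, and Gatti showed that maximizing the Defender's utility in this game is $\mathcal{APX}$--hard, even with a metric graph, one signal, a common penetration time, and a route that covers all the targets. Their proof rests on the inapproximability of the traveling salesman problem with distances one and two. We prove the same theorem, under all four restrictions, without using any hardness result on paths or tours. We reduce directly from vertex cover in graphs of bounded degree. Targets are triples, the travel time is their Hamming distance with weights $4$, $1$, and $2$, and one counting inequality turns any route into a vertex cover.
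\end{abstract}

\begin{keyword}
Security Games \sep Adversarial Patrolling \sep Hardness of Approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}

In a Security Game, a \emph{Defender} commits to a randomized use of limited resources, and an \emph{Attacker} who knows this commitment chooses what to strike. In the patrolling variant, the resource moves on a graph and must reach the attacked target before the attack is complete. The present paper concerns the complexity of this task when the Defender is warned by an alarm that does not identify the target.

\subsection{Alarms and hardness of approximation}

Spatially uncertain alarms were brought into patrolling games by Basilico, De Nittis, and Gatti~\cite{BDG}. The core of their model is the \emph{Signal Response Game} from a vertex $v$ (SRG--$v$), which is played once a signal has been raised. Their main hardness result, Theorem~4 in the arXiv version, states that optimizing the response is $\mathcal{APX}$--hard even on a very restricted class of instances.

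That proof has two layers. The first is imported from Papadimitriou and Yannakakis~\cite{PY93}, who encode bounded--occurrence satisfiability in TSP(1,2) through a system of gadgets. The second passes from tours to the game and back: it cuts an optimal tour open, sets the deadline according to the kind of edge removed, extracts a long route from the Defender's strategy, and completes this route to a tour. The reason why routing is hard lies entirely in the first layer.

\subsection{Contributions}

We replace both layers by one short reduction, given here in full. Its only external ingredient is the hardness of vertex cover in bounded--degree graphs. This problem is one textbook step (a triangle per clause) away from the point where the first layer starts.

The travel times are given by a single formula, which is evidently a metric. The analysis is a single inequality, valid for every route, including routes that skip targets or visit them in a wasteful order. Hence no route has to be completed or brought into a normal form.

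Some ingredients are borrowed. Four points per edge, visited in a zigzag, appear in Karp's reduction from vertex cover to directed Hamiltonian circuit~\cite{Karp}. Charging one unit of length per vertex of the cover is also the plan of the reduction to metric TSP presented by Korte and Vygen~\cite{KV}. Averaging over the Defender's routes and trying every deadline are taken from~\cite{BDG}. Our contribution is the metric and its analysis.

\subsection{Paper structure}

Section~\ref{sec:problem} defines the game and the approximation problem. Section~\ref{sec:proof} contains the proof. Section~\ref{sec:related} compares it with earlier reductions, and Section~\ref{sec:conclusions} concludes.

\section{Problem statement}
\label{sec:problem}

Section~\ref{sec:model} recalls the part of the model of~\cite{BDG} that we need, and Section~\ref{sec:question} specifies what it means to approximate it.

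\subsection{Game model}
\label{sec:model}

The environment is a connected undirected graph $G$ with positive integer travel times on the edges. We call it \emph{metric} if the travel times satisfy the triangle inequality. The Defender $\mathcal{D}$ starts at a vertex $v$. There is a set $T$ of target vertices, and each $t\in T$ has a value $\pi(t)\in(0,1]$ and a penetration time $d(t)\in\mathbb{N}^+$. We only need alarm systems with one signal, raised by every attack. Thus $\mathcal{D}$ learns when the attack starts and nothing else.

\begin{definition}[Covering route]
A route is a sequence $r=\langle v,t_1,\ldots,t_h\rangle$ in which $t_1,\ldots,t_h$ are distinct targets, and we write $T(r)=\{t_1,\ldots,t_h\}$. It is traveled along shortest paths between consecutive entries, and its cost $c(r)$ is the total travel time. The route is covering if each $t_j$ is reached by time $d(t_j)$.
\end{definition}

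If all penetration times equal $d$, then $r$ is covering exactly when $c(r)\le d$.

A strategy $\sigma$ of $\mathcal{D}$ is a probability distribution over covering routes. If $t$ is attacked and $r$ is played, then $\mathcal{D}$ gets $1$ when $t\in T(r)$ and $1-\pi(t)$ otherwise. The game is constant--sum, so against a best--responding Attacker the utility of $\sigma$ is
\[
U(\sigma)=1-\max_{t\in T}\ \pi(t)\Pr_{r\sim\sigma}\big(t\notin T(r)\big).
\]

\subsection{The computational question}
\label{sec:question}

\begin{definition}[OPT--SRG--$v$]
\mbox{}

\noindent INSTANCE: a game $(G,v,T,\pi,d)$ as above.

\noindent GOAL: find a strategy $\sigma$ that maximizes $U(\sigma)$.
\end{definition}

As in~\cite{BDG}, an algorithm returns a strategy by listing the routes it plays with their probabilities. It has ratio $1-\varepsilon$ if $U(\sigma)$ is at least $1-\varepsilon$ times the optimum.

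\begin{definition}[Restricted instance]
An instance is restricted if the graph is metric, there is one signal, all targets have the same penetration time, and some covering route $r$ has $T(r)=T$.
\end{definition}

A restricted instance has optimum $1$. The route attaining it is promised to exist, but is not part of the input.

\begin{question}
\label{q:main}
Can every ratio $1-\varepsilon<1$ be achieved in polynomial time on restricted instances?
\end{question}

We use $\mathcal{APX}$--hardness in the sense in which it is established in~\cite{BDG}: there is an approximation--preserving reduction from an $\mathcal{APX}$--hard problem, which may call the algorithm for polynomially many values of the penetration time.

\section{Signal response game on arbitrary graphs}
\label{sec:proof}

In this section we show that the answer to Question~\ref{q:main} is negative unless $\mathcal{P}=\mathcal{NP}$. We start from the following problem.

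\begin{definition}[VERTEX--COVER--$\Delta$]
\mbox{}

\noindent INSTANCE: a simple graph $H=(V_H,E_H)$ of maximum degree at most $\Delta$.

\noindent GOAL: find a smallest set of vertices containing an endpoint of every edge.
\end{definition}

The one result we cite is that VERTEX--COVER--$\Delta$ is $\mathcal{APX}$--hard for some constant $\Delta$. In particular, for some $\delta>0$ it has no polynomial--time $(1+\delta)$--approximation unless $\mathcal{P}=\mathcal{NP}$~\cite{PY91,ALMSS,AK}. One may take $\Delta=3$~\cite{AK}, but any constant will do.

\begin{theorem}
\label{thm:main}
OPT--SRG--$v$ is $\mathcal{APX}$--hard even on restricted instances. More precisely, for every $\varepsilon\in(0,1)$, a polynomial--time algorithm with ratio $1-\varepsilon$ on restricted instances yields a polynomial--time $(1+36\Delta\varepsilon)$--approximation for VERTEX--COVER--$\Delta$.
\end{theorem}

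\noindent\emph{Proof.} Let $H$ have $m\ge1$ edges, and let $\tau$ be the size of its smallest vertex cover, so that $m\le\Delta\tau$. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

\medskip
\emph{Reduction.} Each edge of $H$ gives four targets, all of value $1$:
\[
T=\{(e,u,i): e\in E_H,\ u\in e,\ i\in\{0,1\}\}.
\]
We call the three coordinates the \emph{edge}, the \emph{label}, and the \emph{bit}. The starting vertex is $v=(*,*,0)$, where $*$ is a new symbol. Let $G$ be the complete graph on $T\cup\{v\}$ with travel times
\begin{equation}
\label{eq:metric}
\omega\big((e,u,i),(e',u',i')\big)=4\,[e\ne e']+[u\ne u']+2\,[i\ne i'].
\end{equation}
Each summand satisfies the triangle inequality, so $G$ is metric and $\omega$ is also its shortest--path distance. Let $I_k$ be the one--signal game on $G$ in which every penetration time is $8m+k$.

\medskip
\emph{From a cover to a route.} Fix a vertex cover of size $\tau$ and assign each edge to an endpoint in it. Serve the edges one at a time, keeping together those assigned to the same vertex. If $e=\{u,w\}$ is assigned to $u$ and the current bit is $i$, serve $e$ by visiting
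\[
(e,u,i),\quad (e,w,i),\quad (e,w,1-i),\quad (e,u,1-i).
\]
The three moves between these targets cost $1+2+1=4$. Reaching the first one costs $4$, plus $1$ if $e$ is the first edge assigned to $u$. This route visits all the targets at cost at most $8m+\tau$. Hence $I_\tau$ is a restricted instance.

\medskip
\emph{From a route to a cover.} Let $r$ be any route. Call an edge \emph{complete} if its four targets are all in $T(r)$, and let $q$ be the number of incomplete edges. Cut the sequence of targets of $r$ into \emph{blocks} $B_1,\ldots,B_b$, the maximal runs of consecutive targets with the same edge. Let $x_j$ and $y_j$ be the first and last labels of $B_j$, and put $y_0=*$ and $C=\{x_1,\ldots,x_b\}$. Then:
\begin{itemize}
\item The move into $B_j$ costs at least $4+[y_{j-1}\ne x_j]$, since it changes the edge.
\item The moves inside $B_j$ cost at least $4\,[\,|B_j|=4\,]+[x_j\ne y_j]$ in total. Indeed, a block of four targets has three moves, one of which changes the bit, so they cost at least $4$. Moreover, if $x_j\ne y_j$, the label switches between the two endpoints an odd number of times, so the total is odd and cannot equal $0$ or $4$.
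\end{itemize}
Add these bounds over all $j$. A complete edge has either one block of four targets or at least two blocks, so it contributes at least $8$ to the terms with coefficient $4$. The other terms count the changes in the sequence $*,x_1,y_1,\ldots,x_b,y_b$. There are at least $|C|$ changes, one at the first occurrence of each element of $C$. Therefore
\begin{equation}
\label{eq:key}
c(r)\ \ge\ 8(m-q)+|C|.
\end{equation}
The set $C$ contains an endpoint of every complete edge. Adding one endpoint of each incomplete edge gives a vertex cover $K(r)$, and by~\eqref{eq:key}
\begin{equation}
\label{eq:cover}
|K(r)|\ \le\ c(r)-8m+9q\ \le\ c(r)-8m+9\,|T\setminus T(r)|.
\end{equation}

\medskip
\emph{Approximation ratio.} On $I_\tau$, the assumed algorithm returns a strategy with $U(\sigma)\ge1-\varepsilon$, which misses each of the $4m$ targets with probability at most $\varepsilon$. By linearity of expectation, one of its routes $r$ misses at most $4m\varepsilon$ targets. Since $c(r)\le 8m+\tau$, inequality~\eqref{eq:cover} gives
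\[
|K(r)|\ \le\ \tau+36m\varepsilon\ \le\ (1+36\Delta\varepsilon)\,\tau .
\]
As $\tau$ is unknown, we run the algorithm on $I_1,\ldots,I_{|V_H|}$, stopping each run at the algorithm's polynomial time bound, and return the smallest $K(r)$ over all the routes produced. Every $K(r)$ is a vertex cover, and one of the runs is on $I_\tau$.\hfill$\Box$

\medskip
We add an illustration and two remarks, none of which is needed for the proof.

\begin{example}
Let $H$ have the two edges $e=\{u,w\}$ and $f=\{u,z\}$, so that $m=2$ and $\tau=1$. The cover $\{u\}$ gives the following route, of cost $17=8m+\tau$:
\begin{align*}
v&\xrightarrow{5}(e,u,0)\xrightarrow{1}(e,w,0)\xrightarrow{2}(e,w,1)\xrightarrow{1}(e,u,1)\\
 &\xrightarrow{4}(f,u,1)\xrightarrow{1}(f,z,1)\xrightarrow{2}(f,z,0)\xrightarrow{1}(f,u,0).
\end{align*}
\end{example}

\begin{remark}
The theorem also holds if every edge must take exactly one turn, as in the basic model of~\cite{BDG}. Replace each edge $xy$ of $G$ by a path of $\omega(x,y)\le7$ unit edges whose inner vertices are not targets. Distances within $T\cup\{v\}$ are unchanged, and so are the covering routes.
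\end{remark}

\begin{remark}
The theorem of~\cite{BDG} specifies no numerical threshold, and we have not optimized ours. The reduction used there has travel times in $\{1,2\}$ and turns a ratio $1-\varepsilon$ into a ratio $1+2\varepsilon$ for TSP(1,2). Combined with the specialized bounds for that problem~\cite{KS,LSZ}, it remains the better tool for obtaining an explicit constant.
\end{remark}

\section{Related works}
\label{sec:related}

The model of~\cite{BDG} has been extended to missed detections~\cite{BDG16}, several patrollers~\cite{BDGmulti}, and several attacks~\cite{DG}. We know of no earlier proof of the hardness of restricted instances that avoids TSP(1,2). The same problem is the source of the $\mathcal{APX}$--hardness of orienteering~\cite{Blum}, where a single route must visit as many targets as possible within a budget.

The closest constructions come from the literature on tours. Karp's reduction~\cite{Karp} controls the visit of the four points of an edge through the directions of the arcs, and it bounds the size of the cover through additional selector vertices. It concerns exact solutions in directed graphs. In our proof, the three symmetric weights in~\eqref{eq:metric} do both jobs, and they remain effective when targets are skipped.

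Korte and Vygen~\cite[Chapter~21]{KV} present a reduction from bounded--degree vertex cover to metric TSP, which could replace the first layer of the proof in~\cite{BDG}. It uses a twelve--vertex gadget per edge, relies on which pairs of terminals of the gadget are joined by a Hamiltonian path, and transforms a given tour so that it crosses each gadget in one piece. The passage from tours to the game would still have to follow. Here, four points per edge suffice, a parity observation replaces the study of Hamiltonian paths, and inequality~\eqref{eq:key} applies to the Defender's routes as they are. Other reductions to TSP, such as~\cite{KS,LSZ,Lampis}, aim at good constants and use more elaborate constructions based on bounded--occurrence constraint systems.

\section{Conclusions and future research}
\label{sec:conclusions}

We have proved that signal response is $\mathcal{APX}$--hard with a metric graph, one signal, a common penetration time, and a route covering all the targets, starting only from bounded--degree vertex cover. The proof comes down to one count: a route pays at least eight turns for each edge it serves completely, and one more for each vertex of the cover it selects. The argument excludes only ratios close to $1$. It would be interesting to know whether metrics of the same product form, combined with unequal penetration times, give substantially larger gaps.

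\end{document}
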